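\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Eigenvalue condition numbers and the spectral curve\\ for products of square Ginibre random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix $S_2=X_1X_1^\dagger X_2^\dagger X_2$, built from two independent $N\times N$ complex Ginibre matrices, has real spectrum but is not normal. We determine the law of the condition number of one of its eigenvalues. More generally, for a product $Y$ of $M\ge2$ such matrices, the word $Y^\dagger Y$ has $M-1$ non-Hermitian cyclic rotations up to adjoints. We obtain at finite $N$ the joint law of an eigenvalue and its $M-1$ squared condition numbers. For fixed $M$ and large $N$ these concentrate on an explicit ratio of sines and have Gaussian fluctuations. This holds uniformly for bounded rescaled eigenvalues far above the hard edge scale, the soft edge included. For $S_2$ the limit is $1+1/z$, where $z$ is the point above the rescaled eigenvalue $x$ on the third sheet of the spectral curve $x=z^3/(1+z)$. On the hard edge scale the squared condition numbers are of order $N$, and we give their limiting density. When the eigenvalue tends to zero at fixed $N$ they become independent, each with the law known for a single Ginibre matrix at the origin.
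\end{abstract}

\section{Introduction}

The study of non-Hermitian random matrices goes back to Ginibre \cite{Gi65}. The left and right eigenvectors of such a matrix differ, and the angle between them governs the sensitivity of the spectrum. If $L$ and $R$ belong to a simple eigenvalue, the \emph{overlap}
\begin{equation}
O=\frac{|L|^2|R|^2}{|L^\dagger R|^2}
\end{equation}
is the square of the condition number of that eigenvalue. Chalker and Mehlig \cite{CM98} began the statistical study of overlaps. For the complex Ginibre ensemble the law of $O$ was found by Bourgade and Dubach \cite{BD20} and by Fyodorov \cite{Fy18}: in the bulk $O$ is of order $N$ and does not concentrate. Mean overlaps are also known for products of Ginibre matrices \cite{BSV17,BNST17}.

In these examples the spectrum fills a region of the plane. A product of two positive definite matrices is different, since its spectrum is real although it is not normal. Products of Hermitian matrices with real spectrum serve as models of $PT$-symmetric Hamiltonians. For such a model Nowak and Tarnowski \cite{NT18} computed diagrammatically the large $N$ average of a product of two resolvents. We know of no result on the law of an individual overlap for products of this kind.

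Our starting point is the work of Dartois and Forrester \cite{DF20}. They derive the loop equations of $S_2=X_1X_1^\dagger X_2^\dagger X_2$, and parametrize the curve of its limiting resolvent $W_{0,1}$ by
\begin{equation}\label{eq:DF}
x=\frac{z^3}{1+z},\qquad z=-xW_{0,1}(x).
\end{equation}
Two of the three sheets are glued along the limiting spectrum $(0,27/4]$ and determine the eigenvalue density. The third is regular there and carries the positive root $z$ of the cubic. The loop equations involve only traces of powers, so they do not distinguish $S_2$ from a Hermitian matrix similar to it. In this paper we ask what the overlaps of $S_2$ are, and we find the answer on the third sheet. For an eigenvalue at a fixed rescaled position $x>0$,
\begin{equation}\label{eq:introS2}
O\longrightarrow 1+\frac1z,\qquad 
\sqrt N\,\log\frac{O}{1+1/z}\ \Longrightarrow\ \mathcal N\Bigl(0,\frac{2}{z(2z+3)}\Bigr),
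\end{equation}
where $z$ is the positive root. The poles of the variance are the two ramification points $z=0$ and $z=-3/2$. At the soft edge $z=3$, so the left and right eigenvectors of the largest eigenvalue make a limiting angle of $30$ degrees.

We treat any number $M\ge2$ of factors. Let $X_1,\dots,X_M$ be independent $N\times N$ matrices with independent standard complex Gaussian entries, $\bE|(X_k)_{ab}|^2=1$, and let $N\ge2$. Put
\begin{equation}
Y=X_M\cdots X_1,\qquad S=Y^\dagger Y,\qquad S^{(k)}=X_k\cdots X_1\,Y^\dagger\,X_M\cdots X_{k+1}\quad(0\le k\le M).
\end{equation}
The $S^{(k)}$ are similar to $S$, and $S_2$ is the case $M=2$, $k=1$. If $Sv=\lambda v$, then
\begin{equation}
R_k=X_k\cdots X_1v,\qquad L_k=X_{k+1}^\dagger\cdots X_M^\dagger Yv
\end{equation}
are right and left eigenvectors of $S^{(k)}$. We denote their overlap by $O_k$, so that $O_0=O_M=1$. The rescaled eigenvalue is $x=\lambda/N^M$.

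Theorem \ref{thm:exact} gives the joint law of $\lambda,O_1,\dots,O_{M-1}$ for every $N$ and $M$. Theorem \ref{thm:clt} concerns fixed $M$ and bounded $x$. It shows that the overlaps concentrate, with jointly Gaussian relative fluctuations of order $(Nx^{1/(M+1)})^{-1/2}$, whenever this last quantity tends to zero. On the limiting spectrum the centring $O_k^*$ is given, for $0\le\phi<\pi/(M+1)$, by
\begin{equation}\label{eq:introsine}
x=\frac{\sin^{M+1}((M+1)\phi)}{\sin\phi\,\sin^M(M\phi)},\qquad 
O_k^*=\frac{\sin((k+1)\phi)\,\sin((M-k+1)\phi)}{\sin\phi\,\sin((M+1)\phi)}.
\end{equation}
Theorem \ref{thm:hard} treats the hard edge scale $x\asymp N^{-M-1}$, where the $O_k/N$ have a limiting joint density. It also shows that, as $\lambda\to0$ at fixed $N$, the $1/O_k$ become independent $\mathrm{Beta}(2,N-1)$ variables. This is the law found in \cite[Proposition 2.4]{BD20} for a single Ginibre matrix with an eigenvalue at the origin.

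The closest earlier results on the centring come from covariance estimation. For $M=2$ it agrees with what the averaged formula of Ledoit and P\'ech\'e \cite{LP11} predicts, see Remark \ref{rem:LP}. That formula was extended to individual eigenvectors by Ding, Li and Yang \cite{DLY24} and by Lin and Pan \cite{LiP24}. The latter allow general entries, and obtain errors $N^{-1/2+\epsilon}$ in the bulk and $N^{-1/6+\epsilon}$ at a soft edge. They assume that all spectral edges stay away from the origin, which fails here. Our method starts from a reduction to an averaged determinant of size $N-1$. This idea goes back to Edelman, Kostlan and Shub \cite{EKS94}, and was developed for overlaps by Fyodorov \cite{Fy18,Fy25}. The parametrization of $x$ in \eqref{eq:introsine} is the known one for the Fuss-Catalan law \cite{HM13,Ne14}.

\paragraph{Organisation of the paper.}
Section \ref{sec:one} introduces our two tools in the case of one matrix, where they return the Laguerre density. They are a formula for sums over eigenvectors and a Schur function expansion. In section \ref{sec:exact} we apply them to the product, step by step, and end with the exact law. In section \ref{sec:curve} we relate this law to the spectral curve and derive the limit theorems.

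\section{The case of one matrix}\label{sec:one}

For $M=1$ there is no overlap to compute, but the method is already visible. We state the two tools for general $M$, since they are used unchanged later. Throughout, $n=N-1$.

\medskip
\noindent{\bf Sums over eigenvectors.} Write
\begin{equation}
S=\begin{pmatrix}\lambda&\bb^\dagger\\ \bb&S'\end{pmatrix},\qquad \bb\in\bC^n .
\end{equation}
The eigenlines of $S$ are the zeros of the vector field $v\mapsto Sv-(v^\dagger Sv)v$ on $\bC P^n$, a space of volume $\pi^n/n!$. At $e_1$ this field equals $\bb$. When $\bb=0$ its derivative there is $S'-\lambda$, with real Jacobian $\det(\lambda-S')^2$.

Let $\Phi(X,v)\ge0$ be a function of the factors and of a line, invariant under $(X_1,v)\mapsto(X_1U^\dagger,Uv)$ for unitary $U$. The eigenvalues are almost surely simple, and the Kac-Rice formula gives
\begin{equation}\label{eq:KR}
\bE\sum_{i=1}^N\Phi(X,v_i)=\frac{\pi^n}{n!}\,\bE\Bigl(\delta(\bb)\det(\lambda-S')^2\,\Phi(X,e_1)\Bigr).
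\end{equation}
No regularity of $\Phi$ beyond measurability is needed. Indeed $X\mapsto\bb$ is a submersion on invertible factors, and \eqref{eq:KR} is the coarea formula for the two projections of the manifold of pairs $(X,\text{eigenline})$.

For $M=1$, rotating the first column of $X_1$ onto $e_1$ brings $X_1$ to the form
\begin{equation}\label{eq:tri}
\begin{pmatrix}\rho_1&\bb_1^\dagger\\0&G_1\end{pmatrix}.
\end{equation}
The three blocks are independent, $\rho_1^2$ has density $s^ne^{-s}/n!$, and $\bb_1,G_1$ have standard complex Gaussian entries. Here $\lambda=\rho_1^2$, and $\bb=\rho_1\bb_1$ has conditional density $(\pi\lambda)^{-n}$ at $0$. The eigenvalue density is therefore $e^{-\lambda}\,\bE\det(\lambda-G_1^\dagger G_1)^2/n!^2$.

\medskip
\noindent{\bf Expansion of the squared determinant.} We use standard facts on Schur functions \cite{Ma95}. Partitions $\kappa$ with at most two columns and at most $n$ rows are labelled by pairs $0\le j<j'\le N$, the columns having lengths $n-j$ and $N-j'$. We always write
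\begin{equation}
r=N-j,\qquad r'=N-j',\qquad \Delta=j'-j .
\end{equation}
Let $\pi_\kappa$ be the corresponding representation of $GL_n$, on a space $V_\kappa$ with a $U(n)$-invariant scalar product. Its dimension and the hook product of $\kappa$ are
\begin{equation}\label{eq:dim}
d_\kappa=\frac{\Delta}{N}\binom Nj\binom N{j'},\qquad H_\kappa=\frac{r!\,r'!}{\Delta}.
\end{equation}
If $G$ is an $n\times n$ Ginibre matrix then $\bE s_\kappa(G^\dagger G)=H_\kappa d_\kappa^2$ \cite{HSS92}. By Schur orthogonality, the entries of all the $\pi_\kappa(G)$ in orthonormal bases are therefore mutually orthogonal in $L^2$, with mean square $H_\kappa$.

The dual Cauchy identity reads
\begin{equation}\label{eq:cauchy}
\lambda\det(\lambda-S')^2=-\sum_{j<j'}(-\lambda)^{j+j'}\,\Delta\; s_\kappa(S').
\end{equation}
Its average will be expressed through the polynomial
\begin{equation}
P_N(\lambda)=\sum_{j=0}^Np_j\lambda^j,\qquad p_j=\frac{(-1)^j}{j!^M}\binom Nj,
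\end{equation}
which is proportional to the mean characteristic polynomial of $S$ \cite{AKW13,KZ14}.

\begin{definition}
For a symmetric polynomial $f(j,j')$ we set
\begin{equation}\label{eq:bracket}
\langle f\rangle_\lambda=-\frac12\sum_{j,j'}(j-j')^2f(j,j')\,p_jp_{j'}\lambda^{j+j'} .
\end{equation}
\end{definition}
This is a bilinear differential expression in $P_N$. For instance $\langle1\rangle_\lambda=(\theta P_N)^2-P_N\,\theta^2P_N$, where $\theta=\lambda\partial_\lambda$. Inserting \eqref{eq:dim} in \eqref{eq:cauchy} gives the following rule, for any random $S'$ and any symmetric polynomial $T$:
\begin{equation}\label{eq:rule}
\text{if}\quad \bE s_\kappa(S')=\frac{d_\kappa(H_\kappa d_\kappa)^M}{(Nn)^{M-1}}\,T(j,j')\ \text{ for all }j<j',\quad\text{then}\quad 
\frac{\lambda\,\bE\det(\lambda-S')^2}{n!^{M+1}(n-1)!^{M-1}}=\langle T\rangle_\lambda .
\end{equation}
For $M=1$ we have $T=1$, and we recover the Laguerre density in the form $\lambda^{-1}e^{-\lambda}\langle1\rangle_\lambda$. For general $M$, if $S'$ is built from $M$ Ginibre matrices of size $n$ then $T$ is a positive constant. Hence $\langle1\rangle_\lambda>0$ for all $\lambda>0$.

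\section{Overlaps for the product of Ginibre matrices}\label{sec:exact}

From now on $M\ge2$. In the first subsection we reduce the law of the overlaps to an average over a deformed product of size $n$. In the second we compute this average, and in the third we state the result.

To an eigenvalue we attach the variables
\begin{equation}\label{eq:vars}
t_k=\frac1{O_k},\qquad c_k=1-(1-t_{k-1})(1-t_k),\qquad 
\gamma_k=\frac{c_k}{t_{k-1}}\frac{|R_k|^2}{|R_{k-1}|^2},\qquad \nu_k=\gamma_k\frac{1-c_k}{c_k}.
\end{equation}
Here $t_0=t_M=1$, and the other variables have $1\le k\le M$, with $c_1=c_M=1$ and $\nu_1=\nu_M=0$. The eigenvalue is recovered as
\begin{equation}\label{eq:lambda}
\lambda=e^{\chi(t)}\prod_{k=1}^M\gamma_k,\qquad \chi(t)=\sum_{k=1}^{M-1}\log t_k-\sum_{k=1}^M\log c_k .
\end{equation}
Using $c_k\ge t_{k-1}$ for $k\le l$ and $c_k\ge t_k$ for $k>l$, we get the useful bound
\begin{equation}\label{eq:chibound}
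e^{\chi(t)}\le\min_l t_l .
\end{equation}

\subsection{Reduction to a deformed product}

We evaluate the right hand side of \eqref{eq:KR}. In the target space of each $X_k$, choose an orthonormal basis starting with the direction of $X_k\cdots X_1e_1$. In these bases the factors are independent and of the form \eqref{eq:tri}, with blocks $\rho_k,\bb_k,G_k$. The first row of $X_M\cdots X_{k+1}$ is $\rho_M\cdots\rho_{k+1}(1,h_k^\dagger)$, where
\begin{equation}\label{eq:h}
h_M=0,\qquad \rho_kh_{k-1}=\bb_k+G_k^\dagger h_k .
\end{equation}
Thus $\lambda=\prod_k\rho_k^2$ and $\bb=\lambda h_0$. When $h_0=0$ we have
\begin{equation}
O_k=1+|h_k|^2,\qquad \rho_k=\frac{|R_k|}{|R_{k-1}|},\qquad S'=Y'^\dagger Y',\qquad Y'=G_M\cdots G_1 .
\end{equation}
By \eqref{eq:h}, the joint density of the $\rho_k^2$ and the $h_{k-1}$ is
\begin{equation}
\prod_{k=1}^M\frac{\rho_k^{2n}e^{-\rho_k^2}}{n!}\left(\frac{\rho_k^2}{\pi(1+|h_k|^2)}\right)^n\exp\left(-\frac{\rho_k^2|h_{k-1}|^2}{1+|h_k|^2}\right).
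\end{equation}
The powers of the $\rho_k$ multiply to $\lambda^{2n}$, which cancels against $\delta(\bb)=\lambda^{-2n}\delta(h_0)$. At $h_0=0$ the two exponentials of index $k$ combine into $e^{-\gamma_k}$. The radial part of $\dd h_k$ is $\pi^n(O_k-1)^{n-1}\dd O_k/(n-1)!$, and at fixed $t$ we have $\prod_k\dd\rho_k^2=\lambda\prod_k\dd\gamma_k/\gamma_k$. The mean measure of the points $(t,\gamma)$ is therefore
\begin{equation}\label{eq:pre}
\frac{\lambda\,Q}{n!^{M+1}(n-1)!^{M-1}}\ \prod_{k=1}^{M-1}(1-t_k)^{N-2}\frac{\dd t_k}{t_k}\ \prod_{k=1}^Me^{-\gamma_k}\frac{\dd\gamma_k}{\gamma_k},
\end{equation}
where $Q$ is the conditional mean of $\det(\lambda-S')^2$.

Given all the $\rho_k$ and $h_k$, the relations \eqref{eq:h} are linear constraints on independent Gaussian variables. The $G_k$ therefore remain independent and Gaussian. The matrix $G_k$ has mean $\rho_kh_kh_{k-1}^\dagger/O_k$, and its columns are independent with covariance $1-h_kh_k^\dagger/O_k$. Rotate each $h_k$ onto $e_1\in\bC^n$. We find that $Q=\bE\det(\lambda-Y'^\dagger Y')^2$ with
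\begin{equation}\label{eq:deformed}
Y'=Z_MD_{M-1}Z_{M-1}\cdots D_1Z_1,\qquad D_k=\mathrm{diag}(\sqrt{t_k},1,\dots,1),
\end{equation}
where the $Z_k-\sqrt{\nu_k}\,e_1e_1^\dagger$ are independent $n\times n$ Ginibre matrices.

\subsection{Schur averages of the deformed product}

\noindent{\bf Four blocks.} Fix $\kappa$. The quantity $s_\kappa(Y'^\dagger Y')$ is the squared Hilbert-Schmidt norm of $\pi_\kappa(Y')$. Under the stabiliser $U(n-1)$ of $e_1$, the space $V_\kappa$ splits into at most four inequivalent irreducible blocks, labelled by $\alpha=\epsilon\epsilon'\in\{00,10,01,11\}$. The diagram of a block is obtained by deleting $\epsilon$ boxes from the first column of $\kappa$ and $\epsilon'$ from the second. On this block $\pi_\kappa(D_k)$ is the scalar $t_k^{|\alpha|/2}$, where $|\alpha|=\epsilon+\epsilon'$. By \eqref{eq:dim} in size $n-1$, the dimension of the block is $\varpi_\alpha d_\kappa/(Nn)$, with
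\begin{equation}\label{eq:weights}
\varpi_{00}=jj',\qquad\varpi_{10}=\Bigl(1-\frac1\Delta\Bigr)rj',\qquad\varpi_{01}=\Bigl(1+\frac1\Delta\Bigr)r'j,\qquad\varpi_{11}=rr' .
\end{equation}
A block is absent exactly when its weight vanishes.

The law of $Z=G+\sqrt\nu\,e_1e_1^\dagger$ is invariant under $U(n-1)$ on each side. In an orthonormal basis adapted to the blocks, the entries of $\pi_\kappa(Z)$ are thus orthogonal in $L^2$. Their mean square depends only on the two blocks, and we denote it by $H_\kappa\cK_\nu(\alpha,\alpha')$. Multiplying out \eqref{eq:deformed}, and using $\nu_1=\nu_M=0$, we see that the hypothesis of \eqref{eq:rule} holds with $T=f^{(M)}_\alpha$, where
\begin{equation}\label{eq:transfer}
f^{(1)}_\alpha=1,\qquad f^{(k+1)}_\alpha=\sum_{\alpha'}\cK_{\nu_{k+1}}(\alpha,\alpha')\,\varpi_{\alpha'}\,t_k^{|\alpha'|}f^{(k)}_{\alpha'} .
\end{equation}
The value $f_\alpha^{(M)}$ does not depend on $\alpha$, since $\cK_0=1$. We show below that it is a symmetric polynomial in $j,j'$.

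\medskip
\noindent{\bf Computation of $\cK_\nu$.} Let $\xi,\xi'$ be unit vectors in the blocks $\alpha,\alpha'$. Put $\Psi(X)=\xi^\dagger\pi_\kappa(X)\xi'$ and $\partial=\partial/\partial X_{11}$. The polynomial $\Psi$ is homogeneous of degree $|\alpha|$ in the first row of $X$, and of degree $|\alpha'|$ in the first column. Holomorphic homogeneous polynomials of different degrees are orthogonal, so
\begin{equation}\label{eq:taylor}
H_\kappa\cK_\nu(\alpha,\alpha')=H_\kappa+\nu\,\bE|\partial\Psi(G)|^2+\nu^2\,\bE\bigl|\tfrac12\partial^2\Psi(G)\bigr|^2 .
\end{equation}
The last term vanishes unless $\alpha=\alpha'=11$. In that case $\frac12\partial^2\Psi$ does not involve the first row or column. Evaluating $\Psi$ on block diagonal matrices shows that it is a matrix element, between unit vectors, of the representation $11$ of $GL_{n-1}$. Its mean square is the corresponding hook product, $H_\kappa/(rr')$.

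For the middle term, let $\kappa^a$, $a=1,2$, be $\kappa$ with one box removed from column $a$, whenever this is a partition. Let $I_a:V_\kappa\to V_{\kappa^a}\otimes\bC^n$ be an equivariant isometry. Then
\begin{equation}\label{eq:SW}
\partial\Psi(X)=\sum_a(J_a\xi)^\dagger\pi_{\kappa^a}(X)J_a\xi',\qquad J_a=\Bigl(\frac{H_\kappa}{H_{\kappa^a}}\Bigr)^{1/2}(1\otimes e_1^\dagger)I_a .
\end{equation}
Indeed, by Schur-Weyl duality $(\bC^n)^{\otimes|\kappa|}$ contains $|\kappa|!/H_\kappa$ orthogonal copies of $V_\kappa$, of which $(|\kappa|-1)!/H_{\kappa^a}$ factor through $V_{\kappa^a}\otimes\bC^n$. Write $\Psi$ as a matrix element of $X^{\otimes|\kappa|}$, averaged over all the copies. This expression is symmetric in the tensor factors. We may therefore differentiate the last factor only and multiply by $|\kappa|$, which gives \eqref{eq:SW}.

The map $J_a$ commutes with $U(n-1)$, so $\psi_a(\alpha)=|J_a\xi|^2$ depends only on $\alpha$, and
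\begin{equation}
\bE|\partial\Psi(G)|^2=\sum_aH_{\kappa^a}\,\psi_a(\alpha)\psi_a(\alpha').
\end{equation}
Taking $X=1$ and $\xi'=\xi$ in \eqref{eq:SW} gives $\psi_1(\alpha)+\psi_2(\alpha)=|\alpha|$. The block $01$ does not occur in $V_{\kappa^1}$, nor $10$ in $V_{\kappa^2}$. This fixes $\psi_a$ except on $11$. There we use $\Tr J_a^\dagger J_a=(H_\kappa/H_{\kappa^a})\,d_\kappa/n$, that is $\sum_\alpha\varpi_\alpha\psi_a(\alpha)=NH_\kappa/H_{\kappa^a}$. On the blocks that are present, in the order $00,10,01,11$, we obtain
\begin{equation}\label{eq:psi}
\psi_1=\Bigl(0,1,0,1-\frac1\Delta\Bigr),\quad \frac{H_\kappa}{H_{\kappa^1}}=r\Bigl(1-\frac1\Delta\Bigr),\qquad
\psi_2=\Bigl(0,0,1,1+\frac1\Delta\Bigr),\quad \frac{H_\kappa}{H_{\kappa^2}}=r'\Bigl(1+\frac1\Delta\Bigr).
\end{equation}

\medskip
\noindent{\bf Polynomial form of the recursion.} The denominators $\Delta$ enter \eqref{eq:transfer} only through the operator
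\begin{equation}\label{eq:D}
(\cD f)(j,j')=\Bigl(1-\frac1\Delta\Bigr)f(j,j')+\Bigl(1+\frac1\Delta\Bigr)f(j',j)=f(j,j')+f(j',j)+\frac{f(j,j')-f(j',j)}{j-j'},
\end{equation}
which maps polynomials to symmetric polynomials.

\begin{definition}\label{def:T}
Start from $(f_0,f_1,f_2)=(1,1,1)$. For $k=1,\dots,M-1$, with $t=t_k$ and $\nu=\nu_{k+1}$, form
\begin{equation}
A=jj'f_0+t\,\cD(rj'f_1)+t^2rr'f_2,\qquad B=tj'f_1+t^2r'f_2,
\end{equation}
and make the replacement
\begin{equation}\label{eq:rec}
(f_0,f_1,f_2)\longmapsto\bigl(A,\ A+\nu B,\ A+\nu\,\cD B+\nu^2t^2f_2\bigr).
\end{equation}
The symmetric polynomial $T(j,j')$ is the final value of $f_0$.
\end{definition}

Substituting \eqref{eq:weights} and \eqref{eq:taylor}--\eqref{eq:psi} into \eqref{eq:transfer} gives exactly \eqref{eq:rec}. The four components $f_{00},f_{10},f_{01},f_{11}$ are $f_0(j,j'),f_1(j,j'),f_1(j',j),f_2(j,j')$. The recursion \eqref{eq:rec} also assigns values to absent blocks. These have coefficient zero in $A$ and in the equations of the blocks that are present, so they do not affect $T$.

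\subsection{The joint law}

Combining \eqref{eq:rule} and \eqref{eq:pre}, we have proved the following.

\begin{theorem}\label{thm:exact}
Let $M,N\ge2$. The $N$ points $(t_1,\dots,t_{M-1},\gamma_1,\dots,\gamma_M)\in(0,1)^{M-1}\times(0,\infty)^M$ attached to the eigenvalues of $S$ by \eqref{eq:vars} have mean measure
\begin{equation}\label{eq:main}
\langle T\rangle_\lambda\ \prod_{k=1}^{M-1}(1-t_k)^{N-2}\frac{\dd t_k}{t_k}\ \prod_{k=1}^Me^{-\gamma_k}\frac{\dd\gamma_k}{\gamma_k},
\end{equation}
with $\lambda$ given by \eqref{eq:lambda} and $T$ by Definition \ref{def:T}. In particular, for $S_2$ the mean density of the pairs $(\lambda,t)=(\lambda,1/O)$ is
\begin{equation}\label{eq:S2}
\frac{2K_0\bigl(2\sqrt{\lambda/t}\bigr)}{\lambda\,t}\,(1-t)^{N-2}\,\Bigl\langle\bigl(j+t(N-j)\bigr)\bigl(j'+t(N-j')\bigr)-Nt\Bigr\rangle_\lambda ,
\end{equation}
where $2K_0(2\sqrt s)=\int_0^\infty e^{-\gamma-s/\gamma}\,\dd\gamma/\gamma$ is the modified Bessel function.
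\end{theorem}

By the law \emph{given $\lambda$} we mean the conditional law for a uniformly chosen eigenvalue. It is obtained from \eqref{eq:main} by replacing $\dd\gamma_M/\gamma_M$ with $\dd\lambda/\lambda$, fixing $\lambda$, and normalizing.

\begin{remark}
For $M=N=2$ one finds $\langle T\rangle_\lambda=\lambda(\lambda^2-2t\lambda+4t^2)$ with $\lambda=t\gamma_1\gamma_2$. The total mass of \eqref{eq:main} is then $\int_0^1(4-2+4)t^2\,\dd t=2$, as it should be.
\end{remark}

\section{Spectral curve and limit laws}\label{sec:curve}

We analyse \eqref{eq:main} by Laplace's method, with $M$ fixed. After describing the curve, we locate the maximum of the explicit weight. The factor $\langle T\rangle_\lambda$ is an alternating sum, and it could change the fluctuations by nearly vanishing at that maximum. Subsection \ref{sub:bracket} rules this out.

\subsection{Parametrization of the curve}

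In the variable $w=xW_{0,1}(x)$ the spectral curve is $w^{M+1}=x(w-1)$. Put $[k]=(q^k-q^{-k})/(q-q^{-1})$, so that
\begin{equation}\label{eq:qid}
[k+1]+[k-1]=[2][k],\qquad q[k+1]-[k]=q^{k+1}.
\end{equation}
The numbers $[1],\dots,[M+1]$ are all positive exactly when $[2]>2\cos\frac\pi{M+1}$. We take accordingly $q=e^{i\phi}$ with $0\le\phi<\frac{\pi}{M+1}$, or $q>1$, and define
\begin{equation}\label{eq:param}
x=\frac{[M+1]^{M+1}}{[M]^M},\qquad z=\frac{[2][M+1]}{[M]},\qquad O_k^*=\frac1{t_k^*}=\frac{[k+1][M-k+1]}{[M+1]},\qquad m=Nz .
\end{equation}
By \eqref{eq:qid} and induction, each ratio $[k+1]/[k]$ with $k\le M$ increases with $[2]$. Hence $x$ and $z$ both increase from $0$ to $\infty$, and either of them determines $q$. The soft edge $x_+=(M+1)^{M+1}/M^M$ is $q=1$. For $M=2$ we have $z=[3]$ and $1+z=[2]^2$, so $z$ is the positive root of the cubic in \eqref{eq:DF} and $O_1^*=1+1/z$.

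Fix $x_0>0$. We make the range $0<x\le x_0$ compact by adding the point $\phi=\pi/(M+1)$, where $x=z=0$. On this compact range $[1],\dots,[M]$ are bounded away from $0$ and $\infty$, and so are
\begin{equation}\label{eq:hats}
\hat x=\frac x{z^{M+1}}=\frac{[M]}{[2]^{M+1}},\qquad \frac{t_k^*}z=\frac{[M]}{[2][k+1][M-k+1]} .
\end{equation}
In particular $m\asymp Nx^{1/(M+1)}$. Below, $C$ denotes positive constants depending only on $M$ and $x_0$.

In the variable $\omega=w/z$, the curve above the point $xe^{i\eta}$ reads
\begin{equation}\label{eq:char}
\omega^{M+1}=\hat x\,e^{i\eta}(z\omega-1).
\end{equation}
We need three properties of its roots.
\begin{itemize}
\item[(i)] For $0<\eta\le\pi$ the roots are simple. For $z>0$ a multiple root requires $xe^{i\eta}=x_+$, and for $z=0$ there is none.
\item[(ii)] For $0<\eta<\pi$ no root lies on the rays $\arg\omega=0$ or $\arg\omega=-\frac\pi{M+1}$. On these rays $\omega^{M+1}/(z\omega-1)$ has nonpositive imaginary part.
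\item[(iii)] For $\eta=0$ the roots in the sector $|\arg\omega|\le\frac\pi{M+1}$, counted with multiplicity, are $\omega_\pm=q^{\pm1}/[2]$.
\end{itemize}
For (iii), note that $z\omega_\pm-1=q^{\pm(M+1)}/[M]$ by \eqref{eq:qid}, so $\omega_\pm$ are roots. For $z=0$ there are clearly no others in the sector. For $z>0$ no root lies on the boundary of the sector, so the number of roots inside does not depend on $x$. As $x\to\infty$ the roots are $w\sim1$ and $w\sim x^{1/M}e^{2\pi il/M}$, so this number is two.

\subsection{The maximum of the weight}

Fix $\lambda=N^Mx$. Write $t_k=t_k^*e^{\ell_k}$ and $\gamma_k=me^{u_k}$. At $t^*$ we have $c_k=[2][M+1]/([k+1][M-k+2])$, and therefore $x=z^Me^{\chi(t^*)}$. The constraint \eqref{eq:lambda} becomes
\begin{equation}\label{eq:constraint}
\sum_{k=1}^Mu_k+\chi(t)-\chi(t^*)=0 .
\end{equation}
We use it to eliminate $u_M$, and take $\bv=(\ell_1,\dots,\ell_{M-1},u_1,\dots,u_{M-1})$ as coordinates. Under \eqref{eq:constraint}, the weight $\prod_k(1-t_k)^N\prod_ke^{-\gamma_k}$ is proportional to $e^{-m\cJ}$, where
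\begin{equation}
\cJ=\sum_{k=1}^M(e^{u_k}-1-u_k)+\cL(t)-\cL(t^*),\qquad \cL(t)=-\frac1z\sum_{k=1}^{M-1}\log(1-t_k)-\chi(t).
\end{equation}

\noindent{\bf The point $t^*$ is the unique minimum of $\cL$.} Let $z>0$. By \eqref{eq:chibound}, $\cL$ tends to $+\infty$ at the boundary of $(0,1)^{M-1}$, so it has a minimum. It suffices to show that every critical point equals $t^*$. In the variables $O_k>1$, with $O_0=O_M=1$, the critical point equations are
\begin{equation}\label{eq:EL}
\frac1{O_{k-1}+O_k-1}+\frac1{O_k+O_{k+1}-1}-\frac1{O_k}=\frac1{z\,O_k(O_k-1)},\qquad1\le k\le M-1 .
\end{equation}
Take a solution. In this paragraph only, let the brackets refer to the value $[2]=\sqrt{zO_1}$. Define $\tau_0=1$, $\tau_1=[2]/z$, $\tau_{k+1}=[2]\tau_k-\tau_{k-1}$, and put $\tilde O_k=[k+1]\tau_k$. Wronskians of this recurrence are constant, so
\begin{equation}\label{eq:wr}
\tilde O_k-1=[k]\tau_{k+1},\qquad\tilde O_{k-1}+\tilde O_k-1=[2][k]\tau_k,\qquad[k]\tau_k-[k-1]\tau_{k+1}=\frac{[2]}z .
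\end{equation}
If $\tilde O_k>1$, the product $[2][k][k+1]\tau_k\tau_{k+1}$ is nonzero. Multiplied by it, equation \eqref{eq:EL} for $\tilde O$ becomes the last identity in \eqref{eq:wr}. Now $\tilde O$ and $O$ agree at $k=0,1$, and \eqref{eq:EL} determines $O_{k+1}$ from its two predecessors. By induction $\tilde O_k=O_k$ for all $k\le M$.

It follows that $[k]\tau_k$ and $[k+1]\tau_k$ are positive for $1\le k\le M$, so $[1],\dots,[M+1]>0$. The condition $O_M=1$ gives $\tau_{M+1}=0$, whence $\tau_k=[M+1-k]/[M+1]$. Finally $\tau_1=[2]/z$ says that $z=[2][M+1]/[M]$. The brackets are thus those of \eqref{eq:param}, and $O=O^*$.

\medskip
\noindent{\bf The Hessian.} Let $\cH$ be the Hessian of $\cL$ and $\beta$ the gradient of $\chi$, in the variables $\ell$ at $\ell=0$. The matrix $\cH$ is tridiagonal. With all quantities evaluated at $t^*$,
\begin{equation}\label{eq:hess}
\begin{gathered}
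\cH_{kk}=\frac{t_k}{z(1-t_k)^2}+\frac{t_{k-1}t_k(1-t_{k-1})}{c_k^2}+\frac{t_kt_{k+1}(1-t_{k+1})}{c_{k+1}^2},\\
\cH_{k,k+1}=-\frac{t_kt_{k+1}}{c_{k+1}^2},\qquad\beta_k=\frac{t_k}{z(1-t_k)}=\frac{[M]}{[2][k][M-k]} .
\end{gathered}
\end{equation}
We claim that $\cH$ is positive definite. It is positive semidefinite, because $t^*$ is a minimum, and its off-diagonal entries are nonpositive. Taking absolute values in a null vector would therefore give a nonnegative null vector. But differentiating the critical point equations in $z$ gives $\cH\,\partial_z\log t^*=\beta/z$. So the range of $\cH$ contains a strictly positive vector, and there is no nonzero nonnegative null vector.

\medskip
\noindent{\bf Uniformity.} By \eqref{eq:hats}, $\cL+\log z$ and $\chi-\log z$ extend smoothly to $z=0$ as functions of $\ell$ and $[2]$. At $z=0$ the first of them is a convex function plus a positive combination of the $e^{\ell_k}$. So $\ell=0$, which is critical by continuity, is again its unique minimum and is nondegenerate. Moreover \eqref{eq:chibound} gives
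\begin{equation}
\cL+\log z\ \ge\ \sum_{k=1}^{M-1}\frac{t_k}z-\log\min_k\frac{t_k}z\ \ge\ \frac{|\ell|}C-C .
\end{equation}
Compactness now yields the first of the bounds
\begin{equation}\label{eq:coercive}
\cJ\ge\frac1C\min(|\bv|^2,|\bv|),\qquad \prod_{k=1}^{M-1}(1-t_k)^{-2}\le e^{C(1+\cJ+|\bv|)},
\end{equation}
for all $0<x\le x_0$. The second holds because the product equals $e^{2z(\cL+\chi)}$.

\subsection{Asymptotics of $\langle T\rangle_\lambda$}\label{sub:bracket}

Consider a sequence of pairs $(N,x)$ along which $m\to\infty$ and $q$ converges in the compact range. We claim that there is $\omega_0\in\{\omega_+,\omega_-\}$, evaluated at the limit of $q$, such that
\begin{equation}\label{eq:claim}
\frac{\langle f(j/m,j'/m)\rangle_\lambda}{\langle1\rangle_\lambda}\longrightarrow f(\omega_0,\overline{\omega_0})\qquad\text{for every symmetric polynomial }f .
\end{equation}
At a fixed point of the bulk, the asymptotics of $P_N$ are due to Neuschel \cite{Ne14}. We need uniformity near both edges, and obtain it from two facts. First, $\theta^{M+1}P_N=\lambda(\theta-N)P_N$, as one checks on the coefficients. Second, all zeros $s_i$ of $P_N$ are positive. This follows, starting from $(1-\lambda)^N$, from Laguerre's theorem that if $\sum a_j\lambda^j$ has only real zeros then so has $\sum a_j\lambda^j/j!$.

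\medskip
\noindent{\bf Local limits.} The function $F_N(\zeta)=P_N(\lambda e^{\zeta/m})$ satisfies
\begin{equation}
F_N^{(M+1)}=\hat x\,e^{\zeta/m}(zF_N'-F_N).
\end{equation}
Suppose that $\zeta_N/m\to i\eta$, and normalize $F_N(\zeta_N+\cdot)$ so that its Cauchy data at $0$ form a unit vector. Along a subsequence it converges, locally uniformly, to a nonzero solution of an equation with constant coefficients. The limit is an exponential polynomial whose exponents are roots of \eqref{eq:char}. If also $\mathrm{Im}\,\zeta_N\to+\infty$ and $\mathrm{Im}\,\zeta_N\le\pi m$, the limit has no zeros, by Hurwitz's theorem. It is then a single exponential, by Hadamard's theorem. So in this case $(F_N'/F_N)(\zeta_N)$ approaches the set of roots of \eqref{eq:char}.

Now let $\zeta_N=o(m)$ with $\mathrm{Im}\,\zeta_N\to+\infty$, and consider the vertical segment from $\zeta_N$ up to height $\pi m$. By the above, uniformly on this segment, the function
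\begin{equation}
\frac{F_N'}{F_N}(\zeta)=\frac1m\sum_i\frac{\lambda e^{\zeta/m}}{\lambda e^{\zeta/m}-s_i}
\end{equation}
is within $o(1)$ of the roots of \eqref{eq:char} with $\eta=\mathrm{Im}\,\zeta/m$. It is continuous, has nonpositive imaginary part, and is positive at the top of the segment. By (i), on every interval $[\eta_0,\pi]$ with $\eta_0>0$ it follows the branch $\omega(\eta)$ issued from the unique positive root at $\eta=\pi$. By (ii) this branch stays in the sector $-\frac\pi{M+1}\le\arg\omega\le0$. By (iii) its endpoint $\omega_0=\omega(0)$ is one of $\omega_\pm$. For $\eta\le\eta_0$, with $\eta_0$ small, all roots lie in small disjoint discs about the distinct roots at $\eta=0$, and $F_N'/F_N$ cannot pass from one disc to another. Hence $(F_N'/F_N)(\zeta_N)\to\omega_0$.

Let $F$ be any subsequential limit for $\zeta_N=0$. It is real on the real axis and has only real zeros. By a diagonal argument, $F'/F\to\omega_0$ as $\mathrm{Im}\,\zeta\to+\infty$, and so $F'/F\to\overline{\omega_0}$ as $\mathrm{Im}\,\zeta\to-\infty$. Along a generic ray $F'/F$ tends to a vertex of the convex hull of the exponents of $F$, and each vertex arises for an open set of rays. The vertices are therefore exactly $\omega_0$ and $\overline{\omega_0}$. By (iii), $F$ has no other exponent.

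\medskip
\noindent{\bf Proof of \eqref{eq:claim}.} By \eqref{eq:bracket},
\begin{equation}
\langle f(j/m,j'/m)\rangle_\lambda=-\frac{m^2}2\,f(\partial_\zeta,\partial_{\zeta'})E_N\big|_{\zeta=\zeta'=0},\qquad E_N=(\partial_\zeta-\partial_{\zeta'})^2F_N(\zeta)F_N(\zeta') .
\end{equation}
It suffices to show that, along each subsequence as above, a multiple of $E_N$ converges locally uniformly to $e^{\omega_0\zeta+\overline{\omega_0}\zeta'}+e^{\overline{\omega_0}\zeta+\omega_0\zeta'}$. There are three cases.

If $\omega_0$ is not real, then $F=ce^{\omega_0\zeta}+\bar ce^{\overline{\omega_0}\zeta}$ with $c\ne0$, and the assertion is immediate. If $\omega_0$ is real, then $F=(c+c'\zeta)e^{\omega_0\zeta}$. When $c'\neq0$ the normalized $E_N$ tends to $-2c'^2e^{\omega_0(\zeta+\zeta')}$, as required.

When $c'=0$, the real zeros $\zeta_i=m\log(s_i/\lambda)$ of $F_N$ leave every compact set. Put $\Lambda=\log F_N$, so that $\Lambda''(0)\to0$ and
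\begin{equation}
E_N=F_N(\zeta)F_N(\zeta')\Bigl(\Lambda''(\zeta)+\Lambda''(\zeta')+\bigl(\Lambda'(\zeta)-\Lambda'(\zeta')\bigr)^2\Bigr),\qquad
\Lambda''(\zeta)=-\sum_i\frac1{4m^2\sinh^2\frac{\zeta-\zeta_i}{2m}} .
\end{equation}
At $\zeta=0$ the terms of this sum have the same sign. The ratio of each term to its value at $0$ tends to $1$, uniformly in $i$ and locally uniformly in $\zeta$. So $\Lambda''(\zeta)/\Lambda''(0)\to1$, and the squared term in $E_N$ is $O(\Lambda''(0)^2)$. The normalized $E_N/\Lambda''(0)$ thus tends to $2c^2e^{\omega_0(\zeta+\zeta')}$. This proves \eqref{eq:claim}.

\medskip
\noindent{\bf The limit does not vanish at the maximum.} In Definition \ref{def:T} put $j=m\omega$, $j'=m\omega'$, $t_k=z\hat t_k$ and $\nu_k=N\hat\nu_k$. Then $t_kr=m\hat t_k(1-z\omega)$, and each step of \eqref{eq:rec} produces a factor $m^2$. Hence $m^{2-2M}T$ is a fixed polynomial in $\omega,\omega',z,1/m$ and the $\hat t_k,\hat\nu_k$. The variable $1/m$ enters only through the divided difference in \eqref{eq:D}.

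At $1/m=0$ the rescaled recursion factorizes. Before step $k$ we have
\[
(f_0,f_1,f_2)=\bigl(a_k(\omega)a_k(\omega'),\ b_k(\omega)a_k(\omega'),\ b_k(\omega)b_k(\omega')\bigr),
\]
where
\begin{equation}\label{eq:ab}
a_1=b_1=1,\qquad a_{k+1}=\omega a_k+\hat t_k(1-z\omega)b_k,\qquad b_{k+1}=a_{k+1}+\hat\nu_{k+1}\hat t_kb_k .
\end{equation}
At $\bv=0$ and $\omega=q/[2]$, the value of $\hat t_k$ is given by \eqref{eq:hats}, while
\begin{equation}
\hat\nu_{k+1}=\frac{[k][M-k-1]}{[M]},\qquad 1-z\omega=-\frac{q^{M+1}}{[M]} .
\end{equation}
Let $\Sigma_k=\sum_{l=1}^kq^{k-l}[l]$. The solution of \eqref{eq:ab} is
\begin{equation}
[2]^{k-1}a_k=\frac{[M-k+1]}{[M]}+\frac{q^{M-k+1}\Sigma_{k-1}}{[M][k]},\qquad[2]^{k-1}b_k=\frac{[M-k+1]\,\Sigma_k}{[M][k]} .
\end{equation}
Indeed, using $\Sigma_k=q\Sigma_{k-1}+[k]$, the two recurrences reduce to $q[k+1]-[k]=q^{k+1}$ and $q[M-k]-[M-k-1]=q^{M-k}$. In particular
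\begin{equation}\label{eq:aM}
a_M=\frac{\Sigma_M}{[2]^{M-1}[M]^2}\neq0 ,
\end{equation}
because $\Sigma_M>0$ for $q>0$, and $\mathrm{Im}\,\Sigma_M>0$ for $0<\phi\le\frac\pi{M+1}$. Replacing $q$ by $q^{-1}$ shows that $a_M(\omega_-)\ne0$ as well.

The $\hat t_k$ and $\hat\nu_k$ are continuous in $\bv$ and $q$ up to $z=0$, and are bounded by $Ce^{C|\bv|}$. Set $\Xi(\bv)=m^{2-2M}\langle T\rangle_\lambda/\langle1\rangle_\lambda$. By \eqref{eq:claim} and \eqref{eq:aM}, far enough along the sequence,
\begin{equation}\label{eq:Xi}
0\le\Xi(\bv)\le Ce^{C|\bv|},\qquad\text{and}\qquad\Xi(\bv/\sqrt m)\longrightarrow|a_M(\omega_0)|^2>0\quad\text{for each fixed }\bv .
\end{equation}

\subsection{Gaussian fluctuations}

Given $\lambda$, the density of $\bv$ is proportional to $\Xi(\bv)\prod_k(1-t_k)^{-2}e^{-m\cJ}$. By \eqref{eq:coercive} and \eqref{eq:Xi}, for large $m$ this function is at most
\begin{equation}\label{eq:dom}
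C\exp\bigl(-m\min(|\bv|^2,|\bv|)/C\bigr).
\end{equation}
After rescaling $\bv$ by $\sqrt m$, it converges pointwise to a positive multiple of
\begin{equation}
\exp\Bigl(-\frac12\ell^{\mathsf T}\cH\ell-\frac12\sum_{k=1}^Mu_k^2\Bigr),\qquad\sum_{k=1}^Mu_k=-\beta^{\mathsf T}\ell .
\end{equation}
By \eqref{eq:dom} the convergence also holds in $L^1$. Integrating out the $u_k$ leaves the quadratic form $\cH+\beta\beta^{\mathsf T}/M$. In particular the normalizing constant is at least $m^{1-M}/C$, so \eqref{eq:dom} also gives a tail bound. Every sequence with $m\to\infty$ and $x\le x_0$ has a subsequence of the kind considered in subsection \ref{sub:bracket}, so these conclusions are uniform. We have proved the following.

\begin{theorem}\label{thm:clt}
Fix $M\ge2$ and $x_0>0$. For $0<x\le x_0$ define $z$, $O_k^*$ and $m=Nz$ by \eqref{eq:param}, and $\cH,\beta$ by \eqref{eq:hess}. Given $\lambda=N^Mx$, the total variation distance between the law of
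\[
\Bigl(\sqrt m\,\log\frac{O_k}{O_k^*}\Bigr)_{1\le k\le M-1}
\]
and the centred Gaussian law with covariance $(\cH+\beta\beta^{\mathsf T}/M)^{-1}$ tends to zero as $m\to\infty$, uniformly in $N$ and $x$. Moreover there is $C=C(M,x_0)$ such that, for $m\ge C$ and $0\le s\le1$,
\begin{equation}\label{eq:tail}
\mathbb P\Bigl(\max_k\Bigl|\log\frac{O_k}{O_k^*}\Bigr|>s\ \Big|\ \lambda\Bigr)\le Ce^{-ms^2/C}.
\end{equation}
\end{theorem}

For $M=2$ we have $\cH=1+z$ and $\beta=1$, which gives \eqref{eq:introS2}.

\begin{remark}
Integrating \eqref{eq:tail} against the eigenvalue density controls many eigenvalues at once. For every $D$ there is $C'$ such that, with probability $1-O(N^{-D})$, all eigenvalues with $x\le x_0$ and $m\ge C'\log N$ satisfy
\[
\max_k|\log(O_k/O_k^*)|\le\sqrt{C'(\log N)/m}.
\]
The largest eigenvalue has $x\to x_+$ almost surely, since the norm of a fixed polynomial in independent normalized Ginibre matrices and their adjoints converges to that of its free limit \cite{HT05}. Its overlaps therefore converge in probability to $(k+1)(M-k+1)/(M+1)$. For $S_2$ this is $4/3=1/\cos^2(\pi/6)$.
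\end{remark}

\begin{remark}\label{rem:LP}
For $M=2$ and given $X_1$, the matrix $S$ is a sample covariance matrix with population covariance $X_1^\dagger X_1$. For a unit eigenvector $v$, the variable $\gamma_1=v^\dagger X_1^\dagger X_1v$ is the quantity whose local average is computed in \cite{LP11}. The formula found there predicts $\gamma_1/N\approx1/(x|W_{0,1}(x)|^2)$. This equals the positive root $z$, because the three roots of the cubic in \eqref{eq:DF} have product $x$. The same applies to $\gamma_2$, and $O=\gamma_1\gamma_2/\lambda$ then gives $z^2/x=1+1/z$.
\end{remark}

\subsection{The hard edge}

When $m$ stays bounded the Gaussian approximation no longer applies. We take two limits directly in \eqref{eq:main}.

\medskip
\noindent{\bf The scaling limit.} Put $y=N\lambda$ and $g_k=Nt_k=N/O_k$. Let $N\to\infty$ with $y$, the $g_k$ and $\gamma_1,\dots,\gamma_{M-1}$ fixed. For $1<k<M$ we have $Nc_k\to g_{k-1}+g_k$, so \eqref{eq:lambda} becomes
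\begin{equation}\label{eq:y}
y=\prod_{k=1}^M\gamma_k\ \prod_{k=1}^{M-1}g_k\ \Big/\ \prod_{k=2}^{M-1}(g_{k-1}+g_k).
\end{equation}
The recursion \eqref{eq:rec} is unchanged when $(r,r',t,\nu)$ is replaced by $(r/N,r'/N,Nt,\nu/N)$. Hence $T$ converges coefficientwise to a polynomial $T^\infty$. It is obtained from Definition \ref{def:T} by setting $r=r'=1$, replacing $t_k$ by $g_k$, and replacing $\nu_k$ by $\gamma_k/(g_{k-1}+g_k)$ for $1<k<M$. Also $p_jN^{-j}\to(-1)^j/j!^{M+1}$, with $|p_j|N^{-j}\le1/j!^{M+1}$. Let $\langle\cdot\rangle^\infty_y$ denote \eqref{eq:bracket} with these limiting coefficients and with $y$ in place of $\lambda$. The density of \eqref{eq:main} then converges pointwise to that of
\begin{equation}\label{eq:hard}
\langle T^\infty\rangle^\infty_y\ \prod_{k=1}^{M-1}e^{-g_k}\frac{\dd g_k}{g_k}\ \prod_{k=1}^Me^{-\gamma_k}\frac{\dd\gamma_k}{\gamma_k}.
\end{equation}
The convergence is dominated for each $y>0$. Indeed \eqref{eq:chibound} gives $y\le g_l\prod_k\gamma_k$ for every $l$. This bounds all the $1/g_k$, all the $1/\gamma_k$, and $\nu_k/N\le\gamma_k/g_k$, by polynomials in $(g,\gamma)$. Finally $(1-t_k)^{N-2}\le e^{-g_k/2}$ for $N\ge4$.

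\medskip
\noindent{\bf The origin at fixed $N$.} By \eqref{eq:cauchy} and \eqref{eq:transfer}, the function $Q$ in \eqref{eq:pre} is a finite combination of monomials
\[
\lambda^a\prod_{k=1}^{M-1}t_k^{d_k}\nu_k^{e_k},\qquad 0\le e_k\le d_k\le2 .
\]
Those with $a=0$ come from $(j,j')=(0,1)$, where only the block $11$ is present, so they have all $d_k=2$. Among them, $\prod_kt_k^2$ has a positive coefficient.

For fixed $\lambda$ and $t$, the $\gamma_k$ range over the surface $\prod_k\gamma_k=s$, where $s=\lambda e^{-\chi(t)}\ge\lambda/\min_lt_l$. Put $e_M=0$, and let $I_e(s)$ be the integral of $\prod_k\gamma_k^{e_k}e^{-\gamma_k}$ over this surface, against $\prod_{k<M}\dd\gamma_k/\gamma_k$. Its Mellin transform is $\prod_k\Gamma(\cdot+e_k)$. Hence $I_e(s)=O(s^{-1/2})$ on $(0,\infty)$. As $s\to0$,
\begin{equation}
I_0(s)\sim\frac{\log^{M-1}(1/s)}{(M-1)!},\qquad I_e(s)=O\bigl(\log^{M-2}(1/s)\bigr)\quad(e\neq0).
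\end{equation}
Every positive power of $\min_lt_l$ is integrable against $\prod_k\dd t_k/t_k$. Since $t_k\nu_k\le\gamma_k$, the monomials with $a\ge1$ thus have integral $O(\lambda^{1/2})$. By \eqref{eq:chibound}, those with $a=0$ are at most $\min_lt_l^2\prod_k\gamma_k^{e_k}$, so for $e\ne0$ they have integral $O(\log^{M-2}(1/\lambda))$. The remaining monomial is $\prod_kt_k^2$. By dominated convergence, its contribution to the density of $t$, divided by $\log^{M-1}(1/\lambda)$, tends in $L^1$ to a positive multiple of $\prod_kt_k(1-t_k)^{N-2}$.

We collect the two limits.

\begin{theorem}\label{thm:hard}
Fix $M\ge2$.
\begin{itemize}
\item[(a)] As $N\to\infty$, the mean density of $(y,g_1,\dots,g_{M-1})=(N\lambda,N/O_1,\dots,N/O_{M-1})$ converges, for each $y>0$ and in $L^1(\dd g)$, to the density of these variables under \eqref{eq:y}--\eqref{eq:hard}. For $S_2$ the limit is
\begin{equation}
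\frac{2K_0\bigl(2\sqrt{y/g}\bigr)}{y\,g}\,e^{-g}\,\bigl\langle(j+g)(j'+g)-g\bigr\rangle^\infty_y .
\end{equation}
\item[(b)] For fixed $N\ge2$, as $\lambda\to0$, the law of $(1/O_1,\dots,1/O_{M-1})$ given $\lambda$ converges in total variation to that of $M-1$ independent $\mathrm{Beta}(2,N-1)$ variables.
\end{itemize}
\end{theorem}

\section{Conclusion}

We have obtained the joint law of an eigenvalue and its condition numbers for $S_2$ and for its analogues with any number of square complex Ginibre factors. At the hard edge the overlaps are random and of order $N$, as for a Ginibre matrix. Further into the spectrum they concentrate on the values \eqref{eq:introsine}. For $S_2$ all three sheets of the spectral curve take part in the computation. The two that are glued along the spectrum govern the factor $\langle T\rangle_\lambda$, and the third locates the maximum of the weight.

Several questions remain. We have treated one eigenvalue at a time, and have not considered off-diagonal overlaps or correlations between different eigenvalues. Our limit theorems keep $M$ fixed, while Theorem \ref{thm:exact} holds for all $M$ and could be analysed when $M$ grows with $N$. Finally, the variance in \eqref{eq:introS2} has its poles at the ramification points, as do the higher correlators $w_{g,n}$ computed in \cite{DF20}. It would be interesting to know whether the higher corrections to the law of $O$ can be written in terms of these correlators, evaluated on the third sheet.

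\end{document}
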